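# Short Exact Formulas for Hoffman's Least Error Bound: Two Variables per Inequality and a Few Shared Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_*$ be the least constant in Hoffman's error bound for a consistent system of $m$ linear inequalities with a fixed right-hand side. Zheng and Ng expressed $\tau_*$ as a maximum over a family of bases, which can be exponentially large. Suppose that the space is $F\times\ell_\infty^n$ with the maximum of the two norms, where $F$ is any normed space and $n\geq2$. Suppose also that each inequality contains at most two of the $n$ coordinates, and that the parts acting on $F$ have rank $k$. We show that $(m\,n^{\log n})^{O(1+k\log n)}$ explicitly constructed bases suffice. For $F=\ell_\infty^k$ we give an equally short formula for every absolute residual norm, and we compute $\tau_*$ exactly from rational data of length $N$ in time $N^{O(\log N+k\log^2N)}$. Under the Exponential Time Hypothesis, this exponent has the optimal order for every fixed $k\neq1$, even for very coarse approximation.

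**Mathematics Subject Classifications (2020).** 90C05, 90C31, 90C60.

**Key words.** least error bound, normed space, two variables per inequality, quasi-polynomial time.

## 1. Introduction

Consider, in a normed space $E$, the system

$$\langle a_i^*,z\rangle\leq c_i,\qquad i\in I=\{1,\dots,m\},\tag{1}$$

with $a_i^*\in E^*$ and $c_i\in\mathbb R$. Assume that its solution set $S$ is neither empty nor all of $E$, and put $\phi(z)=\max_i(\langle a_i^*,z\rangle-c_i)$. By Hoffman's theorem [9], the least error bound

$$\tau_*=\sup\{\operatorname{dist}(z,S)/\phi(z):z\notin S\}$$

is finite. For $\emptyset\ne D\subset I$, let $\gamma_D$ be the distance from $0$ to $\operatorname{conv}\{a_i^*:i\in D\}$. Zheng and Ng [21, Theorems 2.1–2.3] proved that

$$\tau_*=\max\{1/\gamma_D:D\in\mathcal W(I)\},\tag{2}$$

where $\mathcal W(I)$ is a family of feasible bases recalled in Section 2. Each term is a convex program, but there may be exponentially many terms.

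We show in Theorem 2.1 that (2) remains true for any subfamily whose cones cover certain sparse functionals, and we construct a small such subfamily. The theorem contains (2). For systems in the maximum norm with two variables per inequality, apart from boundedly many shared variables, it reduces the number of terms from exponential to quasi-polynomial. Theorem 2.3 gives conditional lower bounds that match the resulting running time, except when there is exactly one shared variable.

Several other exact expressions are known for finite-dimensional $E$. Azé and Corvellec [1, Theorem 2.6] proved that

$$\tau_*=\sup\{1/\gamma_{I(z)}:z\notin S\},$$

where $I(z)$ is the set of indices attaining $\phi(z)$. Zălinescu [20] treated systems with equations. Camacho, Cánovas and Parra [3], using the local formula of [4], obtained a maximum over the extreme points of $S$ (Theorem A below). Peña, Vera and Zuluaga [16] characterized the least constant valid for *all* consistent right-hand sides,

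$$\tau_{\rm unif}=\max\{1/\gamma_D:\gamma_D>0\},$$

and gave enumerative algorithms for it. That constant is NP-hard to approximate; see the discussion in [15], and see [19] for a related decision problem. Peña [15] gave a tractable upper estimate of $\tau_*$ when $c=0$, and noted the difficulty of computing $\tau_*$ for general $c$. We know of no earlier subexponential method for $\tau_*$ on systems with two variables per inequality.

For an example, take $E=\ell_\infty^n$ and the inequalities $\pm(x_{j+1}-x_j)\leq1$, $1\le j<n$. Every choice of signs gives a member of $\mathcal W(I)$, so (2) has $2^{n-1}$ terms. By Theorem 2.1(i), the two constant choices suffice, and $\tau_*=(n-1)/2$.

## 2. Main Results

We work in the following setting.

**(H)** $E=F\times\mathbb R^n$, where $F$ is a normed space, $n\geq0$ and $\|(y,x)\|=\max\{\|y\|,\|x\|_\infty\}$. Moreover $a_i^*=(b_i^*,a_i)$, each $a_i\in\mathbb R^n$ has at most two nonzero entries, and $\dim\operatorname{span}\{b_i^*:i\in I\}\leq k$.

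Every system (1) satisfies (H) with $n=0$ and $k$ equal to its rank. When $F=\ell_\infty^k$, we call the coordinates of $y$ the *shared variables*. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute unless stated otherwise. For rational data, $N$ denotes the binary length of the full coefficient matrix and right-hand side. Put

$$\ell=\log(n+2),\qquad M=(m+k)(n+2)^{\ell}.$$

Call $D\subset I$ a *basis* if $(a_i^*)_{i\in D}$ is a basis of $\operatorname{span}\{a_i^*:i\in I\}$. Choose $s_D,e_D\in E$ with $\langle a_i^*,s_D\rangle=c_i$ and $\langle a_i^*,e_D\rangle=1$ for $i\in D$. The family $\mathcal W(I)$ of [21] consists of the bases for which

$$\big(\langle a_j^*,s_D\rangle-c_j,\ \langle a_j^*,e_D\rangle-1\big)\leq(0,0)\quad\text{lexicographically, for all }j\notin D.\tag{3}$$

Let $K_D$ be the convex cone generated by $\{a_i^*:i\in D\}$, let $K=K_I$, and let $h(u)=\sup_{z\in S}\langle u,z\rangle$. If $D\in\mathcal W(I)$, then $s_D\in S$, and hence

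$$h(u)=\langle u,s_D\rangle\qquad(u\in K_D).\tag{4}$$

Let $\mathcal J$ be the family of subsets of $\{1,\dots,n\}$ with at most $2k+2$ elements. Let $E_J^*$ be the space of functionals $(b^*,a)$ with $a$ supported in $J$.

**DEFINITION 2.1.** A family $\mathcal V\subset\mathcal W(I)$ is *covering* if $K\cap E_J^*\subset\bigcup_{D\in\mathcal V}K_D$ for every $J\in\mathcal J$.

This property does not depend on the norm of $F$.

**THEOREM 2.1.** *Assume (H).*

(i) *For every covering family $\mathcal V$,*
$$\tau_*=\max\{1/\gamma_D:D\in\mathcal V\}.$$

(ii) *There is a covering family with at most $M^{O(1+k\ell)}$ members. If $F=\mathbb R^k$ and the data are rational, it can be constructed in time $M^{O(1+k\ell)}N^{O(1)}$.*

(iii) *Suppose that the ratios $|a_{ip}/a_{iq}|$ between the two nonzero entries of a row $a_i$ take at most $g$ values in all. Then (ii) also holds with $M=(m+k)(n+2)^{g+1}$.*

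Section 3 contains the proof. Any subfamily of $\mathcal W(I)$ that contains a covering family is covering, so (2) is the case $\mathcal V=\mathcal W(I)$.

In the maximum norm we can also change the way the residual is measured. Let $\rho$ be an absolute norm on $\mathbb R^m$, for example an $\ell_p$-norm, and let $\rho^*$ be its dual. Write $r(z)=(\langle a_i^*,z\rangle-c_i)_{i\in I}$. Let $\tau_*(\rho)$ be the least $\tau$ such that $\operatorname{dist}(z,S)\leq\tau\rho(r(z)_+)$ for all $z$. For $u\in K$, consider the convex program

$$\sigma_\rho(u)=\min\Big\{\rho^*(\lambda):\lambda\geq0,\ \sum_i\lambda_ia_i^*=u,\ \sum_i\lambda_ic_i=h(u)\Big\},$$

which is feasible by linear programming duality.

**THEOREM 2.2.** *Assume (H) with $F=\ell_\infty^k$. There is a set $U\subset K$ of at most $M^{O(1+k\ell)}$ unit vectors such that, for every absolute norm $\rho$,*

$$\tau_*(\rho)=\max\{\sigma_\rho(u):u\in U\}.$$

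*For rational data, $U$ can be constructed in time $M^{O(1+k\ell)}N^{O(1)}$.*

*Proof.* Take $\mathcal V$ from Theorem 2.1(ii). For $D\in\mathcal V$, $J\in\mathcal J$ and a closed orthant $O$ of $E_J^*$, the set $\{u\in K_D\cap O:\|u\|_1=1\}$ is a polytope of dimension less than $3k+2$. It is defined by equations and at most $m+3k+2$ inequalities. It therefore has $M^{O(1+k)}$ vertices, which can be found by enumerating the active inequalities. Let $U$ consist of all vertices of all these polytopes. By (4) and Lemma 3.2 below,

$$\operatorname{dist}(z,S)=\max_{u\in U}\big(\langle u,z\rangle-h(u)\big)\qquad(z\notin S).$$

The rest is a standard duality argument (compare [2]). If $\lambda$ attains $\sigma_\rho(u)$, then

$$\langle u,z\rangle-h(u)=\lambda\cdot r(z)\leq\sigma_\rho(u)\rho(r(z)_+).$$

Hence $\tau_*(\rho)\leq\max_U\sigma_\rho$.

Conversely, let $u\in U$ and $C=\{\lambda\geq0:\rho^*(\lambda)\leq\tau_*(\rho)\}$. Since $\rho$ is absolute,

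$$\langle u,z\rangle-h(u)\leq\tau_*(\rho)\rho(r(z)_+)=\max_{\lambda\in C}\lambda\cdot r(z)\qquad(z\in E).$$

The set $C$ is compact and convex. The minimax theorem [17, Corollary 37.3.2] thus gives a single $\lambda\in C$ with $\langle u,z\rangle-h(u)\leq\lambda\cdot r(z)$ for all $z$. This forces $\sum\lambda_ia_i^*=u$ and $\sum\lambda_ic_i\leq h(u)$, and weak duality gives equality. So $\sigma_\rho(u)\leq\tau_*(\rho)$. □

For $F=\ell_\infty^k$, each $\gamma_D$ is the value of a linear program. Theorem 2.1 therefore has the following consequence.

**COROLLARY 2.1.** *For rational systems satisfying (H) with $F=\ell_\infty^k$, the number $\tau_*$ can be computed exactly in time $N^{O(\log N+k\log^2N)}$. The time is polynomial if $k=0$ and the number of ratios in Theorem 2.1(iii) is bounded, for instance if all coefficients are $0$ or $\pm1$.*

The Exponential Time Hypothesis (ETH) [10] says that, for some $c_0>0$, no algorithm decides 3-SAT with $v$ variables in time $O(2^{c_0v})$.

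**THEOREM 2.3.** *Fix $0<\theta<1$. Consider the problem of approximating $\tau_*$ within a factor $2^{N^\theta}$ for rational systems satisfying (H) with $F=\ell_\infty^k$. Under ETH there is $c_\theta>0$ such that:*

(i) *for $k=0$, and for $k=1$, no algorithm solves it in time $O(N^{c_\theta\log N})$;*

(ii) *for each fixed $k\geq2$, no algorithm solves it in time $O_k(N^{c_\theta k\log^2N})$.*

*Unconditionally, when $k$ is part of the input the problem is NP-hard, even if every inequality contains at most three variables in total.*

This is proved in Section 4. For comparison, we state the finite case of the formula in [3, Theorems 3 and 6].

**THEOREM A.** *Let $E$ be finite dimensional and let $S$ contain no line. Then $\tau_*$ is the maximum of $1/\gamma_D$ over all extreme points $z$ of $S$ and all nonempty sets $D$ of indices active at $z$ with the following property: some $d\in E$ satisfies $\langle a_i^*,d\rangle=1$ for $i\in D$, and $\langle a_i^*,d\rangle<1$ for the other indices active at $z$.*

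Both Theorem A and (2) have at least one term for each extreme point of $S$, and so at least $2^n$ terms for a cube. A covering family only has to account for the faces of projections of $S$ of dimension at most $3k+2$, after a small perturbation of the right-hand side.

The computation of $\tau_*$ runs as follows.

*Step 1.* Perturb the right-hand side as in Lemma 3.5, obtaining a polyhedron $P$.

*Step 2.* For each $J\in\mathcal J$, find the finite set $X_J\subset P$ of Lemma 3.4.

*Step 3.* Extend the active set of each of these points to a feasible basis $D$ of $P$.

*Step 4.* Return the largest of the numbers $1/\gamma_D$.

*Remark.* The gain over (2) requires $k$ to be small compared with $n$, and exactness uses the maximum norm on the $n$ coordinates. For $k=1$ we do not determine the order of the exponent, which under ETH lies between $\log N$ and $\log^2N$.

It is also essential that the right-hand side is fixed. For the constraints $x_q-x_p\leq c_{pq}$ of a digraph, Corollary 2.1 gives $\tau_*$ in polynomial time. On the other hand, $1/\gamma_D=\min\{\|x\|_\infty:x_q-x_p\geq1\text{ on }D\}$ for an acyclic arc set $D$, and $\gamma_D=0$ otherwise. Hence $\tau_{\rm unif}$ is half the length of a longest simple directed path, which is NP-hard to compute.

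## 3. Proof of Theorem 2.1

As in [21], we may replace $F$ by its quotient by $\bigcap_i\ker b_i^*$. This changes neither the distances to $S$ nor the norms of functionals in $K$. So we assume $\dim F\leq k$.

Call a system *binary* if each inequality contains at most two variables. The first lemma is a simple form of the known structure of inconsistent binary systems (compare [14, 18]).

**LEMMA 3.1.** *In a minimal inconsistent binary system, all but at most two of the occurring variables occur exactly twice, and at most two inequalities contain exactly one variable.*

*Proof.* Suppose that $\nu$ variables occur and that $q$ inequalities contain exactly one. By Helly's theorem there are at most $\nu+1$ inequalities, so there are at most $2\nu+2-q$ occurrences of variables. Every variable occurs with both signs. Otherwise we could solve the inequalities that do not contain it and then satisfy the others by moving that variable. Each variable thus occurs at least twice, and both claims follow. □

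**LEMMA 3.2.** *For every $z\notin S$,*

$$\operatorname{dist}(z,S)=\sup\{\langle u,z\rangle-h(u):\ \|u\|=1,\ u\in K\cap E_J^*,\ J\in\mathcal J\}.$$

*Proof.* The inequality $\geq$ is clear. Let $z=(y,x)$ and $0<d<\operatorname{dist}(z,S)$. For $J\subset\{1,\dots,n\}$, define the cylinder

$$Z_J=\{(y',x'):\|y'-y\|\leq d,\ |x'_j-x_j|\leq d\text{ for }j\in J\}.$$

Let $Y_J$ be the projection of $S\cap Z_J$ to $F$. It is convex.

Suppose that some $y'$ belongs to all $Y_J$ with $|J|\leq2$. The conditions $(y',x')\in S$ and $|x'_j-x_j|\leq d$ for all $j$ form a binary system in $x'$, which is inconsistent by the choice of $d$. By Lemma 3.1, a minimal inconsistent subsystem uses at most two of the added bounds. This contradicts the choice of $y'$.

By Helly's theorem in $F$, some at most $k+1$ of the sets $Y_J$ with $|J|\leq2$ have empty intersection. The union $J$ of their index sets belongs to $\mathcal J$, and $S\cap Z_J=\emptyset$. Separation gives a unit functional $u$ with

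$$h(u)\leq\inf_{Z_J}u\leq\langle u,z\rangle-d.$$

Since $u$ is bounded below on $Z_J$, it lies in $E_J^*$. Since it is bounded above on $S$, it lies in $K$ by Farkas' lemma. Now let $d$ increase to $\operatorname{dist}(z,S)$. □

We next use Nelson's form of Fourier–Motzkin elimination [14]. A *class* of a binary system consists of all inequalities with one and the same set of variables, possibly empty. To *prune* a system is to pass through it in order, deleting each inequality that is implied by the other remaining members of its class. In particular, true inequalities without variables are deleted. If a variable occurs with opposite signs in two inequalities, the positive combination that cancels it is their *resolvent*. It again has at most two variables.

Given a binary system of at most $m$ inequalities in at most $n$ variables, obtain $\Sigma_0$ by pruning it. Obtain $\Sigma_{t+1}$ by appending all resolvents to $\Sigma_t$ in a fixed order and pruning. All these systems have the same solutions. Put $T=\lceil\log_{3/2}(n+2)\rceil+2$. The next lemma is essentially Nelson's; we prove the version we need.

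**LEMMA 3.3.** (a) *For $t\leq T$, the system $\Sigma_t$ has $M^{O(1)}$ members. Under the hypothesis of Theorem 2.1(iii), this also holds with the value of $M$ given there.*

(b) *For every set $J$ of variables, the members of $\Sigma_T$ whose variables lie in $J$ describe the projection of the solution set to $\mathbb R^J$.*

*Proof.* (a) An irredundant system in the plane has one inequality per edge if its solution set has interior points, and at most four inequalities otherwise. A pruned class with fewer than two variables has at most two members.

Suppose that every class of $\Sigma_t$ has at most $m_t$ members, where $m_t\geq4$. New members of the class $\{p,q\}$ arise by cancelling a third variable $s$ between the classes $\{p,s\}$ and $\{s,q\}$. For each $s$, these resolvents describe a planar projection of a polyhedron in $\mathbb R^3$ given by at most $2m_t$ inequalities. That polyhedron has $O(m_t)$ faces by Euler's formula, so its projection has $O(m_t)$ edges. We intersect these projections with the solution set of the old class. If the intersection has interior points, it has $O(nm_t)$ edges. So we can take $m_{t+1}=O((n+2)m_t)$, and the bound follows because $T=O(\ell)$.

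Under the hypothesis of Theorem 2.1(iii), each ratio in $\Sigma_t$ is a product of at most $2^t$ original ratios or their inverses. Hence there are $(n+2)^{O(g)}$ ratios, and a pruned class has at most four members with a given ratio.

(b) Substitute for the variables in $J$ a point outside the projection. Every $\Sigma_t$ becomes inconsistent. Let $\nu_t$ be the least number of remaining variables in an inconsistent subsystem of $\Sigma_t$, and take a minimal such subsystem.

If $\nu_t\geq2$, then by Lemma 3.1 at least $\nu_t-2$ variables occur exactly twice. Each of them shares an inequality with at most two others. We can therefore select at least $(\nu_t-2)/3$ of them, no two in a common inequality. Eliminating the selected variables gives an inconsistent system of members and resolvents of $\Sigma_t$. Each of these is implied by members of $\Sigma_{t+1}$ with the same variables. Thus

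$$\nu_{t+1}-2\leq\tfrac23(\nu_t-2).$$

Eliminating a single variable shows in the same way that always $\nu_{t+1}\leq\max\{\nu_t-1,0\}$. Hence $\nu_{T-2}\le2$ and $\nu_T=0$. So the substituted point violates a member of $\Sigma_T$ with variables in $J$. The opposite inclusion is clear. □

To handle $F$, we run this procedure with a symbolic right-hand side and count sign patterns round by round. This way of using an algorithm with few rounds is due to Megiddo [11] and Mulmuley [12].

**LEMMA 3.4.** *Let $P\neq\emptyset$ be the solution set of (1) with any right-hand side, and let $J\in\mathcal J$. There is a set $X_J\subset P$ of at most $M^{O(1+k\ell)}$ points such that every $u\in K\cap E_J^*$ attains its maximum over $P$ on $X_J$. Either value of $M$ in Lemma 3.3(a) may be used, under the corresponding hypothesis.*

*Proof.* Let $P_J$ be the projection of $P$ to $F\times\mathbb R^J$. A functional $u\in K\cap E_J^*$ depends only on $w=(y,x_J)$ and is maximized on a nonempty face of $P_J$. It is enough to find a small set meeting every nonempty face of $P_J$, and to lift its points to $P$.

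If $k=0$, then $P_J$ lies in dimension at most two and has $M^{O(1)}$ faces by Lemma 3.3. We take one point in each.

Let $k\geq1$. Regard $w\in\mathbb R^d$, $d\leq5k$, as a parameter. In the other variables we have a binary system with fixed coefficients and right-hand sides affine in $w$. We construct successively finer partitions $\Pi_0,\dots,\Pi_T$ of $\mathbb R^d$ into relatively open convex cells. Throughout each cell of $\Pi_t$, the same deletions will be made in forming $\Sigma_0,\dots,\Sigma_t$.

Put $\Pi_{-1}=\{\mathbb R^d\}$. On a cell of $\Pi_{t-1}$, the next list to be pruned is a fixed list of $M^{O(1)}$ inequalities, with right-hand sides affine in $w$. An inequality is implied by others exactly when its negation is inconsistent with them. By Helly's theorem, all deletions are therefore determined by the consistency of sets of at most three inequalities or negated inequalities from one class. By Fourier–Motzkin elimination, each such test is determined by the signs of a bounded number of fixed linear combinations of the right-hand sides.

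So the signs of $q=M^{O(1)}$ affine functions of $w$ determine all deletions. Split the cell according to these signs. The pieces are relatively open and convex. There are at most $(2q+1)^d$ of them, by the usual induction for hyperplane arrangements. Consequently $|\Pi_T|\leq M^{O(k\ell)}$.

By Lemma 3.3(b) for the empty set of variables, $w\notin P_J$ exactly when $\Sigma_T$ retains an inequality without variables. Hence $P_J$ is a union of cells of $\Pi_T$. A relatively open convex subset of $P_J$ that meets a face lies in that face. One point from each cell in $P_J$ therefore suffices. □

The last lemma uses the classical perturbation of Charnes [6].

**LEMMA 3.5.** *Let $P=\{z:\langle a_i^*,z\rangle\leq c_i+\varepsilon+\varepsilon^{i+1},\ i\in I\}$. For all small $\varepsilon>0$, the active set of every point of $P$ is contained in a member of $\mathcal W(I)$.*

*Proof.* For a basis $D$, let $z_D$ satisfy the perturbed inequalities indexed by $D$ with equality. For $j\notin D$, the expression

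$$p_{D,j}(\varepsilon)=\langle a_j^*,z_D\rangle-c_j-\varepsilon-\varepsilon^{j+1}$$

is a polynomial in $\varepsilon$, independent of the choice of $z_D$. Its first two coefficients are the pair in (3), and its coefficient at $\varepsilon^{j+1}$ is $-1$. Take $\varepsilon$ smaller than every positive root of these finitely many nonzero polynomials.

Given $z\in P$, choose a minimal nonempty face of $P$ inside the smallest face containing $z$. Its active set includes that of $z$ and contains a basis $D$. For $j\notin D$ we have $p_{D,j}(\varepsilon)\leq0$, and hence $p_{D,j}(\varepsilon)<0$. So this active set equals $D$, and the first nonzero coefficient of each $p_{D,j}$ is negative. This gives (3). □

*Proof of Theorem 2.1.* (i) Let $z\notin S$, and let $u\in K\cap E_J^*$ be a unit functional with $J\in\mathcal J$. Write $u=\sum_{i\in D}\lambda_ia_i^*$ with $D\in\mathcal V$ and $\lambda_i\geq0$. Then $\sum\lambda_i\leq1/\gamma_D$, and by (4),

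$$\langle u,z\rangle-h(u)=\sum_{i\in D}\lambda_i(\langle a_i^*,z\rangle-c_i)\leq\phi(z)/\gamma_D.$$

Lemma 3.2 gives $\tau_*\leq\max_{\mathcal V}1/\gamma_D$.

Conversely, let $D\in\mathcal W(I)$. As in [21], consider $z=s_D+te_D$. By (3), $\phi(z)=t$ for small $t>0$. Every $u\in\operatorname{conv}\{a_i^*:i\in D\}$ and every $s\in S$ satisfy $\langle u,z-s\rangle\geq t$. Hence $\operatorname{dist}(z,S)\geq t/\gamma_D$, and $\tau_*\geq1/\gamma_D$.

(ii), (iii) Apply Lemma 3.4 to the polyhedron of Lemma 3.5. For each point of each $X_J$, choose $D\in\mathcal W(I)$ containing its active set. A functional maximized at that point lies in $K_D$, so the chosen bases form a covering family. The size bound follows from $|\mathcal J|\leq(n+1)^{2k+2}$.

For rational data, Cramer's rule and Cauchy's root bound give an admissible $\varepsilon$ of length $N^{O(1)}$. After denominators are cleared, one round of elimination takes integers of length $b$ to integers of length at most $2b+1$. All coefficients thus have length $2^TN^{O(1)}=N^{O(1)}$. Cells are split by one affine function at a time, and linear programming identifies the nonempty pieces. It also supplies their points, the lifts to $P$, and the bases. This proves the time bound. □

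## 4. Proof of Theorem 2.3

A *network* $G$ is an acyclic digraph, possibly with parallel arcs, with a source and a sink. Each arc $e$ carries a rational map

$$x\mapsto\alpha_ex+\langle b_e,y\rangle+\beta_e,\qquad\alpha_e>0,$$

where $x\in\mathbb R$ and $y\in\mathbb R^k$ is a parameter. Similar path problems are studied in [8]. A *path* runs from source to sink, and nodes on no path are discarded. We write $G_\pi(x,y)$ for the composition of the maps along a path $\pi$, and put $G(x,y)=\min_\pi G_\pi(x,y)$. Paths attaining the minimum are *optimal*.

The arc maps are strictly increasing in $x$. Joining networks in series therefore composes their functions, and an optimal path is optimal in each part. The *size* of a network is its binary length, which we take to be at least $k+2$.

Let $Y=[-1,1]^{k+1}$. Two networks with $G'\geq G$ *touch* if $G'=G$ somewhere on $Y$. We first show that $\tau_*$ detects touching, and then encode 3-SAT by touching.

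**LEMMA 4.1.** *Let $G'\geq G$ be networks of total size $s$. There is $\Lambda=2^{s^{O(1)}}$ with the following property. For each $\delta\in\{1,\frac12,\frac14,\dots\}$ one can construct, in polynomial time, a system satisfying (H) with $F=\ell_\infty^k$ and of length at most $s^{O(1)}\log(2/\delta)$, such that*

$$\tau_*\geq1/(\Lambda\delta)\ \text{ if the networks touch},\qquad\tau_*\leq\Lambda\ \text{ otherwise}.$$

*Proof.* We have

$$\min_Y(G'-G)=\min_{\pi'}\min_Y\max_\pi(G'_{\pi'}-G_\pi).$$

For each $\pi'$, the inner problem is a linear program in $k+2$ variables with coefficients of length $s^{O(1)}$. By Cramer's rule, there is an explicit $\xi=2^{-s^{O(1)}}$ such that the minimum is either $0$ or at least $2\xi$.

Let $o,f$ be the source and sink of $G$, and $o',f'$ those of $G'$. Introduce a variable $x_p$ for every node of the two networks, taken disjoint, and impose

$$\begin{aligned}
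&(x_o,y)\in Y,\\
&x_q\leq\alpha_ex_p+\langle b_e,y\rangle+\beta_e&&\text{for }e=(p,q)\text{ in }G,\\
&x_q\leq\alpha_ex_p+\delta(\langle b_e,y\rangle+\beta_e)&&\text{for }e=(p,q)\text{ in }G',\\
&x_{o'}\leq\delta x_o,\qquad\delta x_f\leq x_{f'}-\delta\xi.
\end{aligned}$$

Regard the last two inequalities as arcs $(o,o')$ and $(f',f)$. Choosing the variables in topological order shows that the system is consistent. Every solution satisfies

$$x_f\leq G(x_o,y),\qquad x_f\leq G'(x_o,y)-\xi.\tag{5}$$

Suppose that the networks touch at $(x_o,y)$. Give each node of $G$ the least value that reaches it from the input $x_o$. Give each node of $G'$ the corresponding value multiplied by $\delta$. The resulting point violates only the last inequality, by $\delta\xi$, and has $x_f=G'(x_o,y)$. The function $G'$ has a Lipschitz constant $\Lambda_1\leq2^{s^{O(1)}}$. By (5), the point is at distance at least $\xi/(1+\Lambda_1)$ from $S$. So $\tau_*\geq1/((1+\Lambda_1)\delta)$.

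Suppose that they do not touch, and let $z\in S$. We construct a vector $v$ with $\langle a_i^*,v\rangle\geq1$ for every inequality active at $z$. Let $X$ be the set of nodes of $G'$ reachable from $o$ along active arcs. If $f'\in X$, then $(f',f)$ is inactive, since otherwise $x_f\geq G'(x_o,y)-\xi>G(x_o,y)$, contrary to (5). Choose the coordinates of $v$ in three stages.

1. Let $v$ agree with $z$ in the coordinates $x_o,y$. This handles the active bounds.
2. In topological order, choose the coordinates at the other nodes of $G$ and at the nodes of $X$ large enough for the arcs inside $G$, the arcs inside $X$, and $(o,o')$ if it is active.
3. In reverse topological order, choose the coordinate at each remaining node of $G'$ negative enough for all arcs leaving it.

Every active arc has now been treated. In stages 2 and 3, the coordinate being chosen has coefficient $1$, $-1$ or $-\alpha_e$. Since $\delta\leq1$, we obtain $\|v\|_\infty\leq\Lambda_2=2^{s^{O(1)}}$ independently of $\delta$. Taking $z=s_D$ gives $\gamma_D\geq1/\Lambda_2$ for every $D\in\mathcal W(I)$. So $\tau_*\leq\Lambda_2$ by (2). □

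The next network reads about $L^2$ bits of its input. It adapts the parametric shortest path construction of Carstensen [5] and Mulmuley and Shah [13]; see also [7]. Fix $L\geq1$ and put

$$B=2^{L+1},\quad R=10B,\quad\kappa=\frac1{20B^2R},\quad\varepsilon=\frac{\kappa^{L+1}}{80B^2},\quad\varepsilon'=\frac{\varepsilon\kappa^{L+1}}{10}.$$

Let $\Omega=\{1,3,\dots,B-1\}$. For $\omega\in\Omega^l$, put $t_\omega=\sum_{i\leq l}\omega_iR^{-i}$.

A *step* is an integer $\nu\in\{1,\dots,B-1\}$. Its *level* $\operatorname{lev}\nu$ is the number $i\in\{1,\dots,L+1\}$ for which $\nu$ is an odd multiple of $2^{i-1}$. A sequence of digits $j\in\{0,\dots,B\}^{B-1}$ *follows* $\omega\in\Omega^l$ if $j_\nu=\omega_{\operatorname{lev}\nu}$ whenever $\operatorname{lev}\nu\leq l$.

**LEMMA 4.2.** *There is a network $H$ of size $2^{O(L)}$, without parameters, whose paths correspond to the digit sequences $j$, with the $\nu$th arc labelled by $j_\nu$. It has the following properties.*

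(a) *Each $H_j$ has slope between $(1-\varepsilon)^B$ and $(1+\varepsilon)^B$, and $|H_j(t)-t|\leq2\varepsilon B(1+|t|)$. In particular, $|H_j(t)|\leq2|t|+1$.*

(b) *Let $l\in\{L,L+1\}$, $\omega\in\Omega^l$ and $|t-t_\omega|\leq R^{-l}/4$. If $j$ does not follow $\omega$, then $H_j(t)\geq H(t)+\varepsilon'$.*

(c) *Suppose that $j$ is optimal at some $t\in\mathbb R$ and has odd digits at all levels up to $L$. Then $j$ follows some $\omega\in\Omega^L$ with $|t-t_\omega|\leq\frac34R^{-L}$.*

*Proof.* Put $p_\mu=(\kappa R)^{\operatorname{lev}\mu}$ for each step $\mu$, and $p_0=p_B=0$. For a step $\nu$ of level $i$, put

$$w_\nu=R^{-i}\big(p_{\nu-2^{i-1}}-p_{\nu+2^{i-1}}\big).$$

The two indices are consecutive multiples of $2^i$. Hence $|w_\nu|\leq R\kappa^{i+1}$, and by telescoping,

$$\sum_{\nu>\mu,\ \operatorname{lev}\nu=i}w_\nu=R^{-i}p_\mu\qquad\text{if }\operatorname{lev}\mu>i.\tag{6}$$

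Define

$$\Phi_j(t)=\sum_\nu\Big[\kappa^{\operatorname{lev}\nu}\big(\tfrac12j_\nu^2-R^{\operatorname{lev}\nu}j_\nu t\big)+w_\nu j_\nu(j_1+\dots+j_{\nu-1})\Big].$$

The nodes of $H$ are the pairs $(\nu,j_1+\dots+j_\nu)$ with $0\le\nu\le B-1$, those with $\nu=B-1$ being identified. Each choice of the next digit gives an arc. The $\nu$th summand of $\Phi_j(t)$ depends only on the $\nu$th arc, and has the form $\alpha t+\beta$ with $|\alpha|,|\beta|\leq1$. Give that arc the map $t\mapsto t+\varepsilon(\alpha t+\beta)$.

Every value $t'$ along a path with input $t$ satisfies $1+|t'|\leq(1+\varepsilon)^B(1+|t|)\leq2(1+|t|)$. Hence also $|t'-t|\leq2\varepsilon B(1+|t|)$. This gives (a), and

$$|H_j(t)-t-\varepsilon\Phi_j(t)|\leq2\varepsilon^2B^2(1+|t|)=\varepsilon\kappa^{L+1}(1+|t|)/40.\tag{7}$$

Suppose that $j$ follows $(\omega_1,\dots,\omega_{i-1})$ and that $\operatorname{lev}\mu=i$. Replacing $j_\mu$ by $j_\mu\pm1$ changes $\Phi_j(t)$ by

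$$\kappa^i\big(\tfrac12\pm(j_\mu-R^it)\big)\pm\Big(\sum_{\nu<\mu}w_\mu j_\nu+\sum_{\nu>\mu}w_\nu j_\nu\Big).$$

By (6), the terms with $\nu>\mu$ and $\operatorname{lev}\nu<i$ add up to $\kappa^iR^i\sum_{i'<i}\omega_{i'}R^{-i'}$. The other terms of the two sums have total modulus at most $B^2R\kappa^{i+1}=\kappa^i/20$. By (7), the change in $H_j(t)$ is therefore

$$\varepsilon\kappa^i\big(\tfrac12\pm(j_\mu-\varrho_i)+\eta\big),\quad\text{where}\quad\varrho_i=R^i\Big(t-\sum_{i'<i}\omega_{i'}R^{-i'}\Big),\quad|\eta|\leq\frac{2+|t|}{20}.\tag{8}$$

In (b), we have $|t|\leq1$ and $|\varrho_i-\omega_i|\leq1/4$ for all $i\leq l$. Take a step $\mu$ of lowest level $i$ at which $j$ differs from $\omega$. Then $|j_\mu-\varrho_i|\geq3/4$. By (8), moving $j_\mu$ one unit towards $\omega_i$ lowers $H_j(t)$ by at least $\varepsilon\kappa^i/10\geq\varepsilon'$.

In (c), both changes of an odd digit are allowed, and neither lowers $H_j(t)$. At level 1, (8) gives $|j_\mu-Rt|\leq\frac12+(2+|t|)/20$, which implies $|t|\leq1$. Suppose inductively that $j$ follows $(\omega_1,\dots,\omega_{i-1})$, where $i\leq L$. Then (8) gives $|j_\mu-\varrho_i|\leq3/4$ for all steps $\mu$ of level $i$. At most one odd integer satisfies this, so these digits have a common value $\omega_i$. The estimate for $i=L$ is the one claimed. □

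For $\omega\in\Omega^L$, let $\Delta_\omega=[t_\omega,t_\omega+R^{-L}/8]\subset[0,1]$. The next lemma shows that two parameters can carry $L$ independent words. It accounts for the additional logarithm in Theorem 2.3(ii).

**LEMMA 4.3.** *There are networks $A_1,\dots,A_L$ with two parameters and a number $Z\geq1$, all of size $2^{O(L)}$, with the following properties.*

(a) *Each $A_i$ is $2Z$-Lipschitz in $x$, and $|A_i(0,y)|\leq2Z$ on $[-1,1]^2$. Each arc involves at most one parameter.*

(b) *For all $\omega^1,\dots,\omega^L\in\Omega^L$, there is $y\in[-1,1]^2$ with $A_i(0,y)\in\Delta_{\omega^i}$ for every $i$.*

*Proof.* Obtain $H^-$ and $H^+$ from $H$ by fixing the digit at the unique step of level $L+1$ to be $1$ and $3$, respectively. For $\omega\in\Omega^L$, the points $t_{(\omega,1)}$ and $t_{(\omega,3)}$ lie in $\Delta_\omega$. Lemma 4.2(b) gives

$$(H^+-H^-)(t_{(\omega,1)})\geq\varepsilon',\qquad(H^+-H^-)(t_{(\omega,3)})\leq-\varepsilon'.\tag{9}$$

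Put $Z_1=1$, $\eta_i=1/(40Z_i^2)$, $Z_{i+1}=4/(\eta_i\varepsilon')$ and $Z=Z_L$. Define networks by $G_1^-(x,y)=x+y_2$, $G_1^+(x,y)=x+y_1$, and

$$A_i=Z_iG_i^+,\qquad G_{i+1}^\pm(x,y)=G_i^-\Big(\eta_iH^\pm\Big(A_i\Big(\frac{x}{\eta_iZ_i},y\Big)\Big),\,y\Big).$$

At each stage, the number of arcs and the length of $Z_i$ at most double, up to an added term $2^{O(L)}$. So all sizes are $2^{O(L)}$.

A path of $G_i^\pm$ crosses fewer than $B$ copies of $H^\pm$, and the scaling factors cancel in its slope in $x$. Since $\varepsilon B^2\leq1/80$, all difference quotients of $G_i^\pm(\cdot,y)$ lie in $[\frac12,2]$.

For $y\in[-1,1]^2$, write $g_i=G_i^-(0,y)$ and $r_i=A_i(0,y)$. Then

$$g_{i+1}=G_i^-(\eta_iH^-(r_i),y),\qquad r_{i+1}/Z_{i+1}=G_i^-(\eta_iH^+(r_i),y).\tag{10}$$

We claim that $|r_i|\leq2Z_i$. This is clear for $i=1$. If it holds up to $i$, then $|H^\pm(r_i)|\leq5Z_i$. Both numbers in (10) are therefore within $10\eta_iZ_i=1/(4Z_i)$ of $g_i$. As $Z_{i+1}\geq2Z_i$, both are within $1/2$ of $g_1=y_2$. This proves the claim and (a), and it also gives

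$$|g_L-g_i|\leq1/(2Z_i)\qquad(i\leq L).\tag{11}$$

The function $g_L$ is continuous. It is strictly increasing in $y_2$, because every path of $G_L^-$ has a positive coefficient of $y_2$. Moreover $|g_L-y_2|\leq1/2$. Its zero set in the square is thus the graph of a continuous function of $y_1\in[-1,1]$. Restrict all $r_i$ to this graph and view them as continuous functions of $y_1$.

By (10) and (11), on the graph we have, for $i<L$,

$$r_{i+1}=Z_{i+1}g_{i+1}+\frac{4\chi}{\varepsilon'}(H^+-H^-)(r_i),\qquad|Z_{i+1}g_{i+1}|\leq\tfrac12,$$

where $\chi\in[\frac12,2]$ depends on the point. Suppose that $r_i$ maps a compact interval onto $\Delta_{\omega^i}$. By (9), $r_{i+1}$ takes a value at least $3/2$ and a value at most $-3/2$ on that interval. By continuity, it maps some compact subinterval exactly onto $\Delta_{\omega^{i+1}}$. Starting with $r_1=y_1$, we obtain $L$ nested intervals. Any point of the last one gives (b). □

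**LEMMA 4.4.** *Put $q=\lfloor k/2\rfloor L$ if $k\geq2$. If $k\leq1$, put $q=1$ and assume that $L$ is large. From a 3-CNF formula with $qL^2$ variables and no repeated clauses, one can construct in time $(k+2)^{O(1)}2^{O(L)}$ networks $G'\geq G$ that touch if and only if the formula is satisfiable. Each arc involves at most one parameter.*

*Proof.* Identify $\Omega$ with $\{0,1\}^L$. An assignment is then a list of words $\omega^1,\dots,\omega^q\in\Omega^L$, and a literal is a condition on one digit of one word. Call the number of that word the *index* of the literal.

If $k\leq1$, put $r_1=x$. If $k\geq2$, apply Lemma 4.3 to $\lfloor k/2\rfloor$ disjoint pairs of parameters. This gives networks $A_1,\dots,A_q$, and we put $r_i=A_i(0,y)$. In both cases, every assignment has a point of $Y$ with $r_i\in\Delta_{\omega^i}$ for all $i$.

For each occurrence of a literal of index $i$, form a *block*. It is a copy of $H$ if $k\leq1$. If $k\geq2$, it is the network $H(A_i(\zeta x,y))$ with $\zeta=R^{-L}/(112Z^2)$. Call the final copy of $H$ in a block its *reader*. Let $G$ consist of all blocks in series, clause by clause. We claim:

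$(*)$ For $(x,y)\in Y$ and any optimal path of $G$, the input to each reader of index $i$ is within $R^{-L}/8$ of $r_i$.

If $k\leq1$, there are $O(L^6)$ blocks. Each moves a value in $[-2,2]$ by at most $6\varepsilon B\leq6(B^2R)^{-L}$, so $(*)$ holds for large $L$. If $k\geq2$, suppose that the input to a block has modulus at most $7Z$. Its reader then receives a value within $14Z^2\zeta=R^{-L}/8$ of $r_i$, and its output has modulus at most $2(2Z+1)+1\leq7Z$. So $(*)$ follows by induction.

To *restrict* a block, delete the arcs of its reader that have an even digit at a level up to $L$. At the level to which its literal refers, also delete the arcs whose digit makes the literal false. Obtain $G'$ by replacing the three blocks of each clause with three parallel copies of that triple, in which the first, second and third block, respectively, is restricted.

Every path of $G'$ copies a path of $G$. Hence $G'\geq G$. Equality holds at a point exactly when some optimal path of $G$ obeys the restriction of at least one block in every clause.

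Given a satisfying assignment, choose a point with $r_i\in\Delta_{\omega^i}$ for all $i$. By $(*)$ and Lemma 4.2(b), an optimal path follows $\omega^i$ in every reader of index $i$. So the networks touch.

Conversely, suppose that they touch, and take an optimal path as above. Consider a block of index $i$ whose restriction it obeys. By $(*)$ and Lemma 4.2(c), the path follows there a word $\omega$ that makes the literal true and satisfies $|r_i-t_\omega|\leq\frac78R^{-L}$. The numbers $R^Lt_\omega$ are distinct odd integers, so this word depends only on $i$. These words, completed arbitrarily at unused indices, satisfy every clause. □

*Proof of Theorem 2.3.* Given a formula with $v$ variables, take the least $L$ for which $qL^2\geq v$, and add unused variables. Apply Lemma 4.4, obtaining networks of total size $s\leq(k+2)^{O(1)}2^{O(L)}$. Then apply Lemma 4.1 with $\delta=2^{-s^a}$.

For an absolute constant $a_0$, we have $\log\Lambda\leq s^{a_0}$ and $N\leq s^{a+a_0}$. Choose the integer $a$, depending only on $\theta$, so that

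$$s^a>2s^{a_0}+2s^{\theta(a+a_0)}\qquad(s\geq2).$$

Then $1/(\Lambda\delta)>2^{2N^\theta}\Lambda$. An approximation of $\tau_*$ within the factor $2^{N^\theta}$ therefore decides satisfiability.

Fix $k$ and let $v$ be large. Then $\log N\leq C_\theta L$ with $C_\theta$ independent of $k$, and the reduction takes time $2^{o(v)}$. We have $L^2=O(v)$ if $k\leq1$, and $kL^3=O(v)$ if $k\geq2$. An algorithm as in (i) or (ii) would thus decide 3-SAT in time $2^{C'_\theta c_\theta v+o(v)}$, where $C'_\theta$ depends only on $\theta$. This contradicts ETH if $c_\theta<c_0/C'_\theta$.

Finally, take $L=1$ and $k=2v$. The reduction is then polynomial. Each arc involves at most one parameter, so every inequality contains at most three variables. This proves the NP-hardness assertion. □
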